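\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nz}{\mathbb{N}_0}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Multiple Oracle Algorithms That Converge to a Single Equilibrium of a Continuous Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
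\titlerunning{Multiple Oracle Algorithms That Converge to a Single Equilibrium}
\institute{}
\maketitle

\begin{abstract}
The multiple oracle algorithm of Kroupa and Votroubek approximates a multiplayer general-sum continuous game by growing finite subgames. All accumulation points of its iterates are equilibria, but the iterates themselves can diverge. We determine when the whole sequence can be made to converge in the Wasserstein distance. Our first algorithm still returns exact equilibria of subgames and adds one best response per player in each iteration. In every continuous game, its accumulation points lie in one connected component of the equilibrium set, and it converges to a single equilibrium in generic games. Our second algorithm also adds one exploratory strategy per player. It keeps these guarantees and converges in every game with H\"older continuous utilities, without knowing the exponent or the constant. More generally, it can be tuned to any family of moduli of continuity with a common asymptotic bound. This is optimal: for a Borel family without such a bound, no algorithm based on utility values and best responses converges on all games, even if it is randomized and the games are two-player zero-sum.
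\end{abstract}

\section{Introduction}
In a continuous game, finitely many players choose points of compact sets in Euclidean spaces and receive utilities that depend continuously on these choices. Such a game has an equilibrium in mixed strategies \cite{Glicksberg52}. Since this equilibrium may have infinite support, a numerical method can in general only produce a sequence of approximations. One would like the sequence to have a limit, so that its late members describe the same way of playing the game. There are three obstacles.
\begin{itemize}
\item A profile with small gains from deviations can be far from all equilibria.
\item Adding one strategy to a finite subgame can remove all its equilibria from the region around the current iterate.
\item The equilibrium set of a general-sum game need not be convex or connected, so selection rules such as the minimum norm need not single out one point.
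\end{itemize}

The double oracle algorithm \cite{McMahan03} alternates between solving a finite subgame and enlarging it by best responses. Adam et al.\ \cite{Adam21} analyzed it for two-player zero-sum continuous games. Kroupa and Votroubek \cite{KV} introduced the multiple oracle algorithm for all continuous games. Their main theorem says that it finds an $\eps$-equilibrium in finitely many steps for $\eps>0$, and that for $\eps=0$ every accumulation point of the iterates is an equilibrium. Both papers point out that the iterates may have no limit. Later work treats termination under combinatorial assumptions on infinite games \cite{Assos23}, lower bounds on the number of iterations \cite{Zhang24}, and acceleration in finite zero-sum games \cite{Wang26}. These results concern the gain from deviations. We know of no strategy generation method with a guarantee of convergence to one equilibrium in general-sum continuous games. For learning dynamics, negative results are known already in finite games \cite{Milionis22,Moon26}.

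This paper strengthens the theorem of \cite{KV} in three steps.
\begin{enumerate}
\item We change how the subgame equilibrium and the added best responses are selected. With no new assumption on the game, all accumulation points then lie in \emph{one connected component} of the equilibrium set (Theorem~\ref{thm:component}). The whole sequence converges if there are countably many equilibria, and also for a residual set of games. By contrast, the original algorithm can be forced to diverge in a game with three equilibria (Example~\ref{ex:three}).
\item We add exploration and a backtracking rule. One choice of parameters now gives convergence in \emph{all H\"older games}, whatever their equilibrium sets are, and every continuous game is covered by some choice (Theorem~\ref{thm:point}). Exploration cannot be omitted (Example~\ref{ex:explore}).
\item We characterize the Borel families of moduli of continuity for which a convergent oracle algorithm exists. They are exactly the families that our second algorithm handles (Theorem~\ref{thm:sharp}).
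\end{enumerate}

Several ideas come from elsewhere. The first algorithm follows a homotopy through an infinite sequence of approximations, as Eaves \cite{Eaves72} does for fixed points. It relies on Browder's theorem \cite{Browder60}, a standard tool for finite games \cite{Herings10}. The second adapts the classical limit approximation of the leftmost infinite branch of a finitely branching tree; see \cite{Brattka19} for the relation between such trees, fixed points, and connected components. The lower bound hides a point in nested intervals, in the manner of \cite{Nemirovski83}. For the different problem of finding local minimax points, Chen et al.\ \cite{Chen26} also use tolerances that absorb unknown constants and derive an obstruction from descriptive set theory.

\section{Basic Notions}
Let $N=\{1,\dots,n\}$. A \emph{continuous game} $\calG$ consists of nonempty compact sets $X_i\subseteq\R^{d_i}$ and continuous functions $u_i\colon\bX\to\R$ for $i\in N$, where $\bX=X_1\times\dots\times X_n$. Put $\rho(\bx,\by)=\max_i\|x_i-y_i\|$. The \emph{modulus of continuity} of $\calG$ is
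\[
\omega(t)=\sup\{|u_i(\bx)-u_i(\by)| : i\in N,\ \bx,\by\in\bX,\ \rho(\bx,\by)<t\},\qquad t>0.
\]
It is nondecreasing and tends to $0$ as $t\to0$. The game is \emph{H\"older} with exponent $\alpha\in(0,1]$ if $\omega(t)=O(t^\alpha)$, and \emph{Lipschitz} if this holds with $\alpha=1$.

We write $M_i$ for the set of Borel probability measures on $X_i$, and $U_i(\bp)$ for the expected utility of player $i$ at $\bp\in\bM=M_1\times\dots\times M_n$. A pure strategy is identified with its Dirac measure. The \emph{best response set} to the strategies $\bp_{-i}$ of the other players is $\beta_i(\bp_{-i})=\argmax_{x\in X_i}U_i(x,\bp_{-i})$. The \emph{instability} of $\bp$ is
\[
g(\bp)=\max_{i\in N}\max_{x\in X_i}\bigl(U_i(x,\bp_{-i})-U_i(\bp)\bigr)\ge0.
\]
For a finitely supported $\bp$, it is obtained from one best response of each player. A profile is an \emph{$\eps$-equilibrium} if $g(\bp)\le\eps$, and the set of \emph{equilibria} is $E=\{\bp\in\bM: g(\bp)=0\}$.

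Our algorithms construct nonempty finite sets $X_i^0\subseteq X_i^1\subseteq\dots\subseteq X_i$. Let $\calG^j$ be the subgame with strategy sets $X_i^j$, and let $\bM^j\subseteq\bM$ be its set of mixed strategy profiles. For every $\bp\in\bM$ define
\[
g_j(\bp)=\max_{i\in N}\max_{x\in X_i^j}\bigl(U_i(x,\bp_{-i})-U_i(\bp)\bigr).
\]
Then $g_0\le g_1\le\dots\le g$, and $E^j=\{\bp\in\bM^j: g_j(\bp)\le0\}$ is the equilibrium set of $\calG^j$.

\section{Convergence of Mixed Strategies}
The \emph{Wasserstein distance} $d_W(p,q)$ of $p,q\in M_i$ is the infimum of $\int\|x-y\|\,\mathrm{d}\mu(x,y)$ over probability measures $\mu$ with marginals $p$ and $q$. On $\bM$ we use the metric $d(\bp,\bq)=\max_i d_W(p_i,q_i)$. It metrizes weak convergence and makes $\bM$ compact \cite{Panaretos20}. On each product of simplices $\bM^j$ it induces the usual topology. The functions $U_i$, $g_j$, and $g$ are uniformly continuous on $\bM$. By compactness,
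\begin{equation}\label{eq:near}
g(\bp^j)\to0\quad\text{implies}\quad d(\bp^j,E)\to0.
\end{equation}
We say that an algorithm \emph{converges} on $\calG$ if it stops at an equilibrium or the whole sequence of its outputs converges in $d$ to an equilibrium.

The first lemma describes the effect of rounding to a fine subgame.

\begin{lemma}\label{lem:round}
Suppose that, for each $i\in N$, every point of $X_i$ is at distance less than $h$ from $X_i^j$. Then $g\le g_j+\omega(h)$ on $\bM$. Moreover, for every $\bp\in E$ there is $\bq\in\bM^j$ with $d(\bp,\bq)\le h$ and $g_j(\bq)\le2\omega(h)$.
\end{lemma}
\begin{proof}
Let $\pi_i\colon X_i\to X_i^j$ be a Borel map with $\|x-\pi_i(x)\|<h$. Replacing a deviation $x$ by $\pi_i(x)$ changes its expected utility by at most $\omega(h)$, which gives the first claim. For the second, let $q_i$ be the image of $p_i$ under $\pi_i$. Then $d(\bp,\bq)\le h$, and both $|U_i(\bp)-U_i(\bq)|$ and $|U_i(x,\bp_{-i})-U_i(x,\bq_{-i})|$ are at most $\omega(h)$. Hence $g_j(\bq)\le g(\bq)\le 2\omega(h)$. \qed
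\end{proof}

The next lemma prevents a sequence from jumping between components of~$E$.

\begin{lemma}\label{lem:chain}
Let $W^1,W^2,\dots$ be connected subsets of $\bM$ such that $W^j\cap W^{j+1}\neq\emptyset$ for all $j$ and $\sup_{W^j}g\to0$. If $\bp^j\in W^j$, then all accumulation points of $(\bp^j)$ belong to one connected component of $E$.
\end{lemma}
\begin{proof}
The sets $L_s=\cl\bigcup_{j\ge s}W^j$ are nonempty, compact, connected, and decreasing in $s$. Their intersection $L$ is therefore connected. It contains every accumulation point of $(\bp^j)$, and $g$ vanishes on $L$ by continuity. \qed
\end{proof}

A set is \emph{totally disconnected} if its components are singletons. Every countable subset of $\bM$ has this property, and so does $E$ for most games in the sense of Baire category.

\begin{proposition}\label{prop:generic}
Fix $X_1,\dots,X_n$ and equip $C(\bX)^n$ with the supremum norm. The tuples $u=(u_1,\dots,u_n)$ for which $E$ is totally disconnected contain a dense $G_\delta$ subset of $C(\bX)^n$.
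\end{proposition}
\begin{proof}
Let $O_k$ consist of those $u$ for which $E$ is covered by finitely many pairwise disjoint open sets of diameter less than $1/k$. If $u\in\bigcap_kO_k$, then $E$ is totally disconnected. By Baire's theorem it suffices to show that each $O_k$ is open and dense.

Outside an open set containing $E$, the function $g$ has a positive lower bound. Replacing $u$ by $u'$ changes $g$ by at most $2\|u-u'\|$. Thus $O_k$ is open.

For density, fix $u$ and $\delta>0$. Let $F_i\subseteq X_i$ be a maximal set of points with mutual distances at least $\delta$; it is finite. For $x\in X_i$, let $\lambda_i(x)$ be the mixed strategy giving each $a\in F_i$ a probability proportional to $\max\{0,\delta-\|x-a\|\}$. The map $\lambda_i$ is continuous and $\lambda_i(a)=a$ for $a\in F_i$. Finite games with finitely many equilibria are dense among finite games of a given size \cite{Harsanyi73}. Choose such a game on $F_1\times\dots\times F_n$ whose utilities are within $\delta$ of $u$, denote its expected utilities by $V_i$, and put
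\[
u_i'(\bx)=V_i\bigl(\lambda_1(x_1),\dots,\lambda_n(x_n)\bigr)-\dist(x_i,F_i).
\]
Then $\|u-u'\|\le\omega(\delta)+2\delta$. Under $u'$, every $x\in X_i\setminus F_i$ is strictly dominated by $\lambda_i(x)$. So every equilibrium for $u'$ is an equilibrium of the chosen finite game. There are finitely many of them, and hence $u'\in O_k$. \qed
\end{proof}

\section{Main Results}
In iteration $j$, the algorithm of \cite{KV} takes any $\bp^j\in E^j$ and adds to each $X_i^j$ a best response to $\bp^j_{-i}$. It stops when $g(\bp^j)\le\eps$. We assume the same access to the game: utilities can be evaluated, and an oracle returns a best response to any finitely supported strategies of the opponents.

\subsection{Convergence to a component}
Given initial sets $X_i^1$, choose singletons $X_i^0\subseteq X_i^1$. Define
\[
Z^0=\bM^0,\qquad Z^l=\{\bp\in\bM^l: g_{l-1}(\bp)\le0\}\quad\text{for }l\ge1.
\]
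A profile in $Z^l$ may use the newest strategies, but it only has to resist deviations to the older ones. These sets link consecutive subgames, since
\begin{equation}\label{eq:link}
Z^l\cap Z^{l+1}=E^l\qquad\text{for all }l\ge0.
\end{equation}
Each $Z^l$ is a compact subset of a product of simplices, given by finitely many polynomial inequalities. It therefore has finitely many connected components. They are compact and semialgebraic, and they can be computed from the utility table of $\calG^l$ by cylindrical algebraic decomposition \cite{BPR06}.

A \emph{cell of level $l$} is a pair $(l,C)$, where $C$ is a component of $Z^l$. The only cell of level $0$ is the \emph{root}. We form a graph on the cells by joining $(l,C)$ and $(l+1,C')$ whenever $C\cap C'\ne\emptyset$. A cell $(l,C)$ is an \emph{exit} if $C\cap E^l\neq\emptyset$. By \eqref{eq:link}, only exits can have neighbors on the next level.

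Algorithm~\ref{alg:search} performs a single depth-first search of this graph, starting at the root. From the current cell the search moves to an unvisited neighbor if there is one. Otherwise it returns to the cell from which the current cell was first entered. The search pauses whenever it needs a new level. In line~\ref{line:net}, a $1/j$-net of $W^j$ is a subset that contains a point within distance $1/j$ of each point of $W^j$.

\begin{algorithm}[t]
\caption{}\label{alg:search}
\textbf{Input}: Continuous game $\calG$, nonempty finite sets $X_i^1\subseteq X_i$, and $\eps\ge0$\\
\textbf{Output}: Subgame equilibria $\bp^1,\bp^2,\dots$
\begin{algorithmic}[1]
\STATE Choose singletons $X_i^0\subseteq X_i^1$, place the search at the root, and set $j=0$
\REPEAT
\STATE $j=j+1$
\STATE Continue the search until it enters an exit $(j,C)$, and pick $\bp^j\in C\cap E^j$ \label{line:search}
\STATE Let $W^j$ be the union of the sets $C'$ over all cells $(l,C')$ occupied in line~\ref{line:search}, including the first and the last one
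\STATE Choose a finite $1/j$-net $R^j$ of $W^j$ with $\bp^j\in R^j$ \label{line:net}
\STATE Call the oracles at every point of $R^j$ and find $\br^j\in\argmax_{\br\in R^j}g(\br)$
\STATE For each $i\in N$, take $x_i^{j+1}\in\beta_i(\br^j_{-i})$ and put $X_i^{j+1}=X_i^j\cup\{x_i^{j+1}\}$ \label{line:add}
\UNTIL{$g(\bp^j)\le\eps$}
\end{algorithmic}
\end{algorithm}

To show that the search cannot get stuck, we use Browder's theorem \cite{Browder60}: if $K$ is a nonempty compact convex subset of a Euclidean space and $\Phi\colon[a,b]\times K\to K$ is continuous, then $\{(t,p):\Phi(t,p)=p\}$ has a connected subset meeting both $\{a\}\times K$ and $\{b\}\times K$.

\begin{lemma}\label{lem:path}
For every $j\ge1$, some exit of level $j$ is reachable from the root through cells of level at most $j$.
\end{lemma}
\begin{proof}
Fix $B>\max_i(\max u_i-\min u_i)$. For $x\in X_i^j$, let $b_i(x)$ be the least $l$ with $x\in X_i^l$. For $t\in[0,j]$, consider the finite game $\Gamma_t$ with strategy sets $X_i^j$ and utilities
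\[
u_i(\bx)-B\min\bigl\{1,\max\{0,b_i(x_i)-t\}\bigr\}.
\]
Let $1\le l\le j$ and $t\in[l-1,l]$, and let $\bp$ be an equilibrium of $\Gamma_t$. Strategies outside $X_i^l$ carry the penalty $B$ and are strictly dominated by the element of $X_i^0$. Thus $\bp\in\bM^l$. Strategies $x\in X_i^{l-1}$ carry no penalty and all penalties are nonnegative, so $U_i(x,\bp_{-i})\le U_i(\bp)$. Hence $\bp\in Z^l$. Similarly, the only equilibrium of $\Gamma_0$ is the element of $Z^0$. Also, $\Gamma_j=\calG^j$.

Nash's map \cite{Nash51} for $\Gamma_t$ is a self-map of $\bM^j$ whose fixed points are the equilibria of $\Gamma_t$, and it is jointly continuous in $t$ and $\bp$. Browder's theorem gives a connected set $S$ of pairs $(t,\bp)$, with $\bp$ an equilibrium of $\Gamma_t$, that contains a pair with $t=0$ and a pair with $t=j$.

The set $S$ is covered by the finitely many closed sets $[l-1,l]\times C$, where $(l,C)$ is a cell and $0\le l\le j$. Two different sets of this form intersect only if their cells are neighbors. Consequently, the union over the cells reachable from the root is disjoint from the union over the remaining cells. Since $S$ is connected and meets the first union at $t=0$, it is contained in it. A pair $(j,\bp)\in S$ now yields a reachable cell $(j,C)$ with $\bp\in C\cap E^j$. \qed
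\end{proof}

\begin{lemma}\label{lem:escape}
Line~\ref{line:search} always finishes after finitely many moves. If Algorithm~\ref{alg:search} does not stop and $l_j$ is the lowest level occupied in iteration $j$, then $l_j\to\infty$.
\end{lemma}
\begin{proof}
A move in iteration $j$ starts from a cell of level less than $j$, or from a cell of level $j$ that is not an exit. All neighbors of such a cell have level at most $j$ and are known when the move is made. Thus the moves of iterations $1,\dots,j$ form an initial part of a depth-first search of the finite graph of cells of level at most~$j$. A complete search visits every cell reachable from the root, and no cell of level $j$ is visited before iteration $j$. Lemma~\ref{lem:path} gives the first claim.

A depth-first search traverses each edge at most twice. For any $l$, only finitely many edges have an endpoint of level at most $l$. So these levels are eventually left forever. \qed
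\end{proof}

Our first main result contains the conclusions of \cite[Theorem~1]{KV} and adds control over the location of the accumulation points.

\begin{theorem}\label{thm:component}
Let $\calG$ be a continuous game.
\begin{enumerate}
\item For $\eps=0$, either Algorithm~\ref{alg:search} stops at an equilibrium, or $g(\bp^j)\to0$ and all accumulation points of $(\bp^j)$ lie in one connected component of $E$.
\item If $\eps=0$ and $E$ is totally disconnected, then Algorithm~\ref{alg:search} converges. This covers all games with countably many equilibria and a dense $G_\delta$ set of games on any given strategy sets.
\item For $\eps>0$, Algorithm~\ref{alg:search} stops at an $\eps$-equilibrium.
\end{enumerate}
All three statements remain true if finitely many arbitrary strategies are also added in each execution of line~\ref{line:add}.
\end{theorem}
\begin{proof}
Consider a run that does not stop, with any $\eps\ge0$. The sets $Y_i=\bigcup_jX_i^j$ are totally bounded, and every finite subset of $Y_i$ lies in some $X_i^l$. Hence there are positive numbers $\eta_l\to0$ such that, for each $i$, every point of $Y_i$ is at distance less than $\eta_l$ from $X_i^l$.

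Let $j$ be so large that $l_j\ge1$, and write $s=l_j-1$. The profile $\br^j$ belongs to $Z^l$ for some $l\ge l_j$, so $g_s(\br^j)\le0$. Since $x_i^{j+1}\in Y_i$, there is $x\in X_i^s$ with $\|x-x_i^{j+1}\|<\eta_s$. Therefore
\[
U_i(x_i^{j+1},\br^j_{-i})\le U_i(x,\br^j_{-i})+\omega(\eta_s)\le U_i(\br^j)+\omega(\eta_s).
\]
As $x_i^{j+1}$ is a best response, we obtain $g(\br^j)\le\omega(\eta_{l_j-1})$, which tends to $0$ by Lemma~\ref{lem:escape}. The profile $\br^j$ maximizes the uniformly continuous function $g$ over a $1/j$-net of $W^j$. It follows that
\begin{equation}\label{eq:W}
\sup_{\bp\in W^j}g(\bp)\to0.
\end{equation}

\emph{Item 1.} A run that stops returns an equilibrium. In any other run, each $W^j$ is connected, because the sets of consecutively occupied cells intersect. Moreover, $\bp^j\in W^j\cap W^{j+1}$. Apply \eqref{eq:W} and Lemma~\ref{lem:chain}.

\emph{Item 2.} By Item 1, an infinite run has just one accumulation point, and this point is an equilibrium. Since $\bM$ is compact, it is the limit. The statement about generic games is Proposition~\ref{prop:generic}.

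\emph{Item 3.} In an infinite run, \eqref{eq:W} would give $g(\bp^j)\le\eps$ for some $j$, which is the stopping condition.

The proofs above, including those of Lemmas~\ref{lem:path} and~\ref{lem:escape}, use only that $X_i^{j+1}$ is a finite superset of $X_i^j\cup\{x_i^{j+1}\}$. This gives the last assertion. \qed
\end{proof}

\subsection{Convergence to a point}
The iterates of Algorithm~\ref{alg:search} may still drift inside a continuum of equilibria. To stop the drift, we fix the following parameters.
\begin{itemize}
\item \emph{Exploratory strategies} $z_i^1,z_i^2,\dots\in X_i$ and a nonincreasing positive sequence $h_j\to0$, such that every point of $X_i$ is at distance less than $h_j$ from $\{z_i^1,\dots,z_i^j\}$.
\item Positive \emph{tolerances} $\tau_j\to0$.
\end{itemize}
For example, let $z_i^{j+1}$ be a point of $X_i$ farthest from $\{z_i^1,\dots,z_i^j\}$. If this distance is $r$, then the first $j+1$ points are $r$-separated. Comparing volumes shows that we can take $h_j=O(j^{-1/D})$, where $D=\max_id_i$.

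Algorithm~\ref{alg:stack} runs Algorithm~\ref{alg:search} with $z_i^j$ included in $X_i^j$. It chooses its output from the compact set
\[
A^j=\{\bp\in\bM^j: g_j(\bp)\le\tau_j\}\supseteq E^j.
\]
The choice is guided by a stack $\bc_1,\dots,\bc_m$ of earlier outputs. The top entry is kept as long as $A^j$ comes close to it, and higher entries demand more closeness. The algorithm also monitors whether the tolerances are adequate. Let $\omega_j$ be the modulus of continuity of the finite game $\calG^j$, which is computed from its utility table, and put
\[
k_0=0,\qquad k_j=\bigl|\{l\in\{1,\dots,j\} : 2\omega_j(h_l)>\tau_l\}\bigr|.
\]

\begin{algorithm}[t]
\caption{}\label{alg:stack}
\textbf{Input}: The input of Algorithm~\ref{alg:search} and the parameters $z_i^j$, $h_j$, $\tau_j$\\
\textbf{Output}: Finitely supported profiles $\bq^1,\bq^2,\dots$
\begin{algorithmic}[1]
\STATE $m=0$
\FOR{$j=1,2,\dots$}
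\STATE Add $z_i^j$ to $X_i^j$ for each $i\in N$ and perform iteration $j$ of Algorithm~\ref{alg:search}
\STATE If $g(\bp^j)\le\eps$, output $\bq^j=\bp^j$ and stop
\STATE If $k_j>k_{j-1}$, set $m=0$
\WHILE{$m\ge1$ and $d(\bc_m,A^j)>2^{-k_j-m}$}
\STATE $m=m-1$
\ENDWHILE
\STATE If $m=0$, output $\bq^j=\bp^j$; otherwise output a point $\bq^j\in A^j$ nearest to $\bc_m$
\STATE $m=m+1$ and $\bc_m=\bq^j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:point}
Let $\calG$ be a continuous game.
\begin{enumerate}
\item For every choice of parameters, Items 1--3 of Theorem~\ref{thm:component} hold for Algorithm~\ref{alg:stack} and its outputs $\bq^j$. In every iteration, $g(\bq^j)\le\tau_j+\omega(h_j)$.
\item Let $\eps=0$ and suppose that
\begin{equation}\label{eq:tol}
2\omega(h_j)\le\tau_j\qquad\text{for all sufficiently large }j.
\end{equation}
Then Algorithm~\ref{alg:stack} converges to an equilibrium of $\calG$ in the Wasserstein distance.
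\end{enumerate}
\end{theorem}
\begin{proof}
The bound on $g(\bq^j)$ follows from $\bq^j\in A^j$ and Lemma~\ref{lem:round}. The statements about stopping are inherited from Theorem~\ref{thm:component}. It remains to consider an infinite run with $\eps=0$. By \eqref{eq:near}, $d(\bq^j,E)\to0$.

The sequence $(k_j)$ is nondecreasing, and it is bounded if and only if \eqref{eq:tol} holds. Indeed, $\omega_j\le\omega_{j+1}\le\omega$. Moreover, $\omega_j(t)\to\omega(t)$ for each $t>0$, since $\bigcup_jX_i^j$ is dense in $X_i$ and the condition $\rho(\bx,\by)<t$ is open. So an index $l$ is eventually counted in $k_j$ exactly when $2\omega(h_l)>\tau_l$.

The stack is emptied whenever $k_j$ changes. At the end of iteration $j$, its consecutive entries therefore satisfy $d(\bc_s,\bc_{s+1})\le2^{-k_j-s}$, and its top entry is~$\bq^j$. Thus
\begin{equation}\label{eq:stack}
d(\bq^j,\bc_s)\le2^{1-k_j-s}\qquad\text{for every entry $\bc_s$ of the stack.}
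\end{equation}

\emph{Item 2.} Under \eqref{eq:tol}, there are $k$ and $j_0$ such that $k_j=k$ and $2\omega(h_j)\le\tau_j$ for all $j\ge j_0$. For these $j$, Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:outer}
d(\bp,A^j)\le d(\bp,E)+h_j\qquad\text{for all }\bp\in\bM.
\end{equation}
Fix a position $s$ in the stack. All sufficiently large $j\ge j_0$ satisfy $d(\bq^j,E)+h_j\le2^{-k-s}$. Suppose that $\bq^j$ is written to position $s$ in such an iteration. By \eqref{eq:outer}, $d(\bq^j,A^{j'})\le2^{-k-s}$ for all $j'>j$, so this entry is never removed. Hence each position is written only finitely many times.

Every iteration writes to the top of the stack, so the height of the stack tends to infinity. For each $s$, the entry $\bc_s$ is therefore eventually present and constant. By \eqref{eq:stack}, all late outputs are within $2^{1-s}$ of it. The sequence $(\bq^j)$ is Cauchy, and its limit belongs to $E$.

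\emph{Item 1.} If \eqref{eq:tol} holds, then $(\bq^j)$ converges and there is nothing left to prove. Otherwise $k_j\to\infty$ and the stack is emptied infinitely often. At the end of iteration $j$ we have $\bc_1=\bp^{t(j)}$ for some $t(j)\le j$, and $t(j)\to\infty$. By \eqref{eq:stack}, $d(\bq^j,\bp^{t(j)})\le2^{-k_j}\to0$. Every accumulation point of $(\bq^j)$ is thus an accumulation point of $(\bp^j)$, and Theorem~\ref{thm:component} applies. \qed
\end{proof}

Every continuous game satisfies \eqref{eq:tol} if the tolerances decrease slowly enough. The following special case includes all polynomial games and all games in the experiments of \cite{KV}.

\begin{corollary}\label{cor:holder}
Let $\eps=0$ and $h_j=O(j^{-1/D})$. With $\tau_j=1/\log(j+1)$, Algorithm~\ref{alg:stack} converges on every H\"older game. With $\tau_j=j^{-\alpha/D}\log(j+1)$, it converges on every H\"older game with exponent $\alpha$, and $g(\bq^j)=O(j^{-\alpha/D}\log j)$.
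\end{corollary}
\begin{proof}
For exponent $\alpha$ we have $\omega(h_j)=O(j^{-\alpha/D})=o(\tau_j)$ in both cases. \qed
\end{proof}

\subsection{When convergence is possible}
We now show that the dependence on the modulus in \eqref{eq:tol} is unavoidable. Let $\Nz=\{0,1,\dots\}$. A \emph{type} is a nondecreasing function $\nu\colon\Nz\to\Nz$. A game \emph{has type} $\nu$ if
\[
\omega\bigl(2^{-l-\nu(l)}\bigr)=O(2^{-l})\qquad\text{as }l\to\infty,
\]
with a constant that may depend on the game. Thus $\nu(l)$ counts the extra binary digits of the strategies that are needed for about $l$ digits of the utilities. Every continuous game has some type, H\"older games have type $\nu(l)=l^2$, and Lipschitz games have all types.

A set $\calN\subseteq\Nz^{\Nz}$ is \emph{bounded} if there is one function $\nu^*$ such that every $\nu\in\calN$ satisfies $\nu(l)\le\nu^*(l)$ for all but finitely many $l$. Countable sets are bounded. The set of all types is unbounded, and it is closed in the product topology.

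Consider a nonempty tree of finite sequences over $\Nz$. A node is \emph{splitting} if it has infinitely many immediate successors. The tree is \emph{superperfect} if every node extends to a splitting node. We need the following theorem of Kechris \cite{Kechris77}: every unbounded Borel subset of $\Nz^{\Nz}$ contains all infinite branches of some superperfect tree.

An \emph{oracle algorithm} knows the strategy sets. At each step it asks one query and outputs a mixed strategy profile; an algorithm that stops repeats its last output. A query has one of two forms:
\begin{itemize}
\item a pure profile $\bx$, answered by $u_1(\bx),\dots,u_n(\bx)$;
\item a player $i$ and a finitely supported $\bp_{-i}$, answered by the whole set $\beta_i(\bp_{-i})$.
\end{itemize}
Queries and outputs are Borel functions of the previous answers and a random seed. There is no restriction on computation. Since the whole best response set is revealed, the lower bound below does not rely on unfavorable tie-breaking.

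\begin{theorem}\label{thm:sharp}
Let $\calN$ be a Borel set of types.
\begin{enumerate}
\item If $\calN$ is bounded, there are tolerances, depending only on $\calN$ and $(h_j)$, with which Algorithm~\ref{alg:stack} for $\eps=0$ converges on every game having a type in $\calN$.
\item If $\calN$ is unbounded, then for every oracle algorithm there is a two-player zero-sum game on $[-1,1]\times[0,1]$, having a type in $\calN$, on which one of the following happens:
\begin{enumerate}
\item with positive probability, some accumulation point of the outputs is not an equilibrium;
\item with probability one, the outputs have no limit.
\end{enumerate}
\item With two-player general-sum games in place of zero-sum games, Item 2 holds even if a query $(i,\bp_{-i})$ reveals the entire function $U_i(\cdot,\bp_{-i})$ on $X_i$.
\end{enumerate}
In particular, no oracle algorithm converges almost surely on every continuous game.
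\end{theorem}
\begin{proof}
\emph{Item 1.} Let $\nu^*$ bound $\calN$. Choose integers $l_j\to\infty$ such that $h_j\le2^{-l_j-\nu^*(l_j)}$ for all large $j$, and put $\tau_j=2^{-l_j/2}$. If a game has type $\nu\in\calN$, then for large $j$
\[
\omega(h_j)\le\omega\bigl(2^{-l_j-\nu(l_j)}\bigr)=O(2^{-l_j})=o(\tau_j).
\]
Theorem~\ref{thm:point} applies.

\smallskip
\emph{Item 2.} We construct games in which the equilibrium strategy of player~1 is $z$ or $-z$. The number $z$ is never queried, and no finite number of answers determines the sign.

\emph{The games.} Let $\theta=(\theta_1,\theta_2,\dots)$ be a binary sequence and $I_0=[0,1]$. Divide $I_{m-1}$ into five equal closed intervals, and let $I_m$ be the second or the fourth one according to $\theta_m$. The intervals have a unique common point $z=z(\theta)\in[1/5,4/5]$, and the map $\theta\mapsto z(\theta)$ is injective. Define $\psi\colon[0,1]\to\R$ by the value $-5^{-m-1}$ at the left endpoint of $I_m$, the value $5^{-m-1}$ at its right endpoint, affine interpolation between consecutive endpoints, and $\psi(z)=0$. All slopes are $4/5$ or $4/15$, so $\psi$ is strictly increasing and $1$-Lipschitz. The function $f=|\psi|$ has range $[0,1/5]$ and vanishes only at $z$. Moreover,
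\begin{equation}\label{eq:local}
f\le5^{-m-1}\text{ on }I_m,\quad\text{and }\psi\text{ outside }I_m\text{ depends only on }\theta_1,\dots,\theta_m.
\end{equation}

For a continuous $\varphi\colon[0,1/5]\to[-1,1]$, let $\calG(\theta,\varphi)$ be the zero-sum game with
\[
u_1(x,y)=f(|x|)\,f(y)\,\bigl(f(y)-f(|x|)\bigr)+\min\bigl\{0,\ x\,\varphi(f(|x|))\bigr\}.
\]
The strategy $y=z$ guarantees $u_1\le0$, and at least one of $x=\pm z$ guarantees $u_1=0$. So the value is $0$. Let $p$ be an equilibrium strategy of player~1. Against $y=z$ it earns at least $0$, so the second term of $u_1$ vanishes $p$-almost surely. Against $y\ne z$ we then get $f(y)\,\Ex_p[f(|x|)]\ge\Ex_p[f(|x|)^2]$. Letting $y\to z$ shows that $|x|=z$ almost surely. Hence
\begin{equation}\label{eq:sign}
\text{if }\varphi(0)\ne0,\text{ player 1 plays }z\sgn\varphi(0)\text{ in every equilibrium.}
\end{equation}

\emph{The answers.} Each query involves finitely many pure strategies. Call it a \emph{hit} if one of them has absolute value $z$. We claim that the answer to any other query is determined by a finite prefix of $\theta$ and by the restriction of $\varphi$ to $[t,1/5]$, for some $t>0$. For a utility query this follows from \eqref{eq:local}. For a best response query, optimizing a quadratic function of $f(|x|)$ or $f(y)$ gives
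\begin{align*}
\beta_1(q)&=\{x: f(|x|)=a,\ x\varphi(a)\ge0\}, & a&=\frac{\Ex_q[f(y)^2]}{2\,\Ex_q[f(y)]},\\
\beta_2(p)&=\{y: f(y)=b\}, & b&=\frac{\Ex_p[f(|x|)^2]}{2\,\Ex_p[f(|x|)]}.
\end{align*}
Here $a,b\in(0,1/10]$. Take $m$ so large that $I_m$ avoids the absolute values of the queried strategies and $5^{-m-1}$ is smaller than $a$ or $b$, respectively. The claim follows from \eqref{eq:local}.

Fix $\varphi$ and the seed, and suppose that the first hit in the run on $\calG(\theta,\varphi)$ is query number $j$. By the claim, $\theta$ has a finite prefix such that the first $j-1$ answers, and thus the $j$th query, are the same for all extensions of this prefix. The prefix and $j$ therefore confine $z(\theta)$ to a finite set. So only countably many $\theta$ lead to a hit. From now on let the digits of $\theta$ be fair coin flips, independent of each other and of the seed. The answers are Borel functions of $\theta$ and the query. By Fubini's theorem, for each fixed $\varphi$ there is almost surely no hit.

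\emph{Forcing the oscillation.} Assume that (a) occurs for no zero-sum game on $[-1,1]\times[0,1]$ with a type in $\calN$. Let $\mu^j$ be the mean of the strategy of player~1 in the $j$th output. If $\varphi$ is Lipschitz, then $\calG(\theta,\varphi)$ is Lipschitz and has all types. If also $\varphi(0)\ne0$, then \eqref{eq:sign} and the compactness of $\bM$ give
\begin{equation}\label{eq:mean}
\mu^j\to z\sgn\varphi(0)\qquad\text{almost surely.}
\end{equation}

Take a superperfect tree whose infinite branches lie in $\calN$. For $k=0,1,\dots$ we construct a splitting node $w_k$ of length $n_k$, a number $t_k>0$, and a Lipschitz function $\varphi_k$ that equals $(-1)^k2^{-n_k}$ on $[0,t_k]$. Start with any splitting node $w_0$, with $t_0=1/5$, and with the constant function $\varphi_0=2^{-n_0}$.

Suppose that stage $k$ has been constructed. By \eqref{eq:mean}, the bound $z\ge1/5$, and the absence of hits, there are $j_k>k$ and $\delta_k\in(0,t_k]$ such that the following event $B_k$ has probability at least $1-2^{-k}$:
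\begin{quote}
in the run on $\calG(\theta,\varphi_k)$ we have $(-1)^k\mu^{j_k}>1/10$, and the first $j_k$ answers depend on $\varphi_k$ only through its restriction to $[\delta_k,1/5]$.
\end{quote}
Since $w_k$ is splitting, it has an immediate successor whose last entry $v_k$ satisfies $2^{-v_k}\le\delta_k$. Extend this successor to a splitting node $w_{k+1}$, and put $t_{k+1}=\delta_k/2$. Let $\varphi_{k+1}$ equal $(-1)^{k+1}2^{-n_{k+1}}$ on $[0,t_{k+1}]$, agree with $\varphi_k$ on $[\delta_k,1/5]$, and be affine in between.

The nodes $w_k$ determine a branch $\nu\in\calN$ with $\nu(n_k)=v_k$. Since $\delta_{k+1}\le\delta_k/2$, we can define $\varphi$ by $\varphi(0)=0$ and $\varphi=\varphi_k$ on $[\delta_k,1/5]$ for all $k$. Then $|\varphi|\le2^{-n_k}$ on $[0,t_k]$. Hence $\varphi$ is continuous and $\|\varphi-\varphi_k\|_\infty\le2^{1-n_k}$.

We check that $\calG(\theta,\varphi)$ has type $\nu$ for every $\theta$. The new affine piece of $\varphi_{k+1}$ has slope of absolute value at most $4/\delta_k\le4\cdot2^{\nu(n_k)}$. As $\nu$ is nondecreasing, $4\cdot2^{\nu(n_k)}$ is a Lipschitz constant of the whole function $\varphi_{k+1}$. If $n_k\le l<n_{k+1}$ and $|s-s'|\le2^{-l-\nu(l)}$, then
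\[
|\varphi(s)-\varphi(s')|\le4\cdot2^{\nu(n_k)}2^{-l-\nu(l)}+2\cdot2^{1-n_{k+1}}\le6\cdot2^{-l}.
\]
Since $f$ is $1$-Lipschitz and all factors in $u_1$ are bounded, the game has type $\nu$.

On the event $B_k$, the runs on $\calG(\theta,\varphi)$ and $\calG(\theta,\varphi_k)$ coincide up to step $j_k$. By the Borel--Cantelli lemma, the run on $\calG(\theta,\varphi)$ almost surely satisfies $(-1)^k\mu^{j_k}>1/10$ for all large $k$. The mean is continuous in the Wasserstein distance, so the outputs have no limit. By Fubini's theorem, there is a fixed $\theta$ for which this holds for almost every seed. This is (b).

\smallskip
\emph{Item 3.} Replace the utilities of $\calG(\theta,\varphi)$ by
\[
u_1(x,y)=-\bigl(|x|-y+\psi(y)\bigr)^2+\min\{0,\ x\,\varphi(f(y))\},\qquad u_2(x,y)=-(y-|x|)^2.
\]
In an equilibrium, player~2 uses the unique best response $y=\Ex|x|$. The point $y-\psi(y)$ lies between $y$ and $z$, so player~1 can attain the maximal utility $0$. Thus $|x|=y-\psi(y)$ and $x\varphi(f(y))\ge0$ almost surely. It follows that $\psi(y)=0$ and $y=z$, and \eqref{eq:sign} holds again.

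The function $U_1(\cdot,q)$ depends on $\theta$ and $\varphi$ only through the values of $\psi$ and $\varphi\circ f$ on the support of $q$. The function $U_2(p,\cdot)$ does not depend on them at all. So the answer to a query that is not a hit is again determined by a finite prefix of $\theta$ and by $\varphi$ on some $[t,1/5]$ with $t>0$. The game is Lipschitz when $\varphi$ is, and the last estimate for $\varphi$ again gives type $\nu$. The rest of the proof of Item~2 applies unchanged. \qed
\end{proof}

Item 3 shows that regularized or proximal best responses do not remove the obstruction in general-sum games, since they are computed from $U_i(\cdot,\bp_{-i})$.

The stronger convergence has a computational price. One iteration of Algorithm~\ref{alg:search} decomposes a semialgebraic set and calls the oracles on a finite net. Algorithm~\ref{alg:stack} also minimizes a distance over $A^j$. This is a semialgebraic problem too, because the Wasserstein distance between finitely supported strategies is the value of a linear program. All these steps are finite, but they can cost much more than finding one equilibrium of $\calG^j$.

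\section{Examples}
The examples show why the original algorithm had to be changed. Both use the function $v(x,y)=xy(y-x)$ on $[0,1]^2$. For a mixed strategy with finite support in $(0,1]$, the expectation of $v(x,y)$ over $y$ has the unique maximizer $x=\Ex[y^2]/(2\,\Ex y)>0$. Since $v(x,y)=-v(y,x)$, the minimizing player has the symmetric response.

In the first example there are no ties, so no tie-breaking rule can give the algorithm of \cite{KV} the guarantee of Theorem~\ref{thm:component}.

\begin{example}[Forced oscillation between isolated equilibria]\label{ex:three}
Players 1 and 2 choose $(x,a)$ and $(y,b)$ from the compact set
\[
\{(2^{-k},(-1)^k): k\in\Nz\}\cup\{(0,1),(0,-1)\},
\]
and player 3 chooses $c\in\{0,1\}$. The utilities are the polynomials
\[
u_1=-u_2=v(x,y)+abc,\qquad u_3=c\,(1-ab-x).
\]
For a fixed $\gamma=\Ex c$, the first two players face a zero-sum game. Its value is $0$, since either of them can mix $(0,1)$ and $(0,-1)$ equally. Testing an optimal strategy of player~1 against $(0,\pm1)$ gives $\gamma\,\Ex a=0$. Testing it against $y=2^{-k}$ then gives $2^{-k}\,\Ex x\ge\Ex[x^2]$ for all $k$, so $x=0$ almost surely. In the same way, $\gamma\,\Ex b=0$ and $y=0$ almost surely. Player~3 earns $1-\Ex a\,\Ex b$ from $c=1$. If $\gamma>0$, then $\Ex a=\Ex b=0$ and so $\gamma=1$. If $\gamma=0$, then $\Ex a\,\Ex b=1$. Hence the game has exactly three equilibria, all with $x=y=0$:
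\[
a=b=1,\ c=0;\qquad a=b=-1,\ c=0;\qquad a,b\text{ uniform},\ c=1.
\]

Start the algorithm of \cite{KV} with $\eps=0$ from the strategies $(1,1)$, $(1,1)$, and $0$. Suppose that the current subgame offers $x,y\in\{1,\dots,2^{-k}\}$ and only $c=0$. The smallest number strictly beats every other one, so the unique subgame equilibrium has $x=y=2^{-k}$. The unique best responses are $x=2^{-k-1}$, $y=2^{-k-1}$, and $c=0$, and the instability is $8^{-k}/4>0$. By induction, the algorithm has only one possible run. This run is infinite, and it accumulates at both pure equilibria. Algorithm~\ref{alg:search} converges on this game by Theorem~\ref{thm:component}.
\end{example}

The second example shows that best responses alone cannot give the conclusion of Corollary~\ref{cor:holder}. It uses duplicated strategies, as does the example of divergence in~\cite{Adam21}, but it applies to a whole class of algorithms.

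\begin{example}[Exploration is necessary]\label{ex:explore}
Consider the polynomial zero-sum game with $X_1=[0,1]\times[-1,1]$, $X_2=[0,1]$, and $u_1((x,a),y)=v(x,y)$. As above, $x=0$ almost surely in every equilibrium. Take any deterministic algorithm whose best response queries and outputs are supported on the initial strategies $(1,1)$ and $1$ and on earlier answers of the oracles. We construct an exact oracle, returning one best response per query, for which the algorithm does not converge.

By induction, every available strategy has $x>0$ or $y>0$, respectively. In particular, the algorithm cannot stop at an equilibrium. The oracle is free to choose the coordinate $a$. It works in phases with alternating signs $\sigma=\pm1$. Within a phase it answers new queries with $a=\sigma$ and repeats its answers to old queries. The phase ends when an output gives probability at least $2/3$ to $a=\sigma$.

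If every phase ends, then $\Ex a\ge1/3$ and $\Ex a\le-1/3$ both occur infinitely often, so the outputs have no limit. If some phase never ends, all its outputs give probability more than $1/3$ to the strategies that were available before it began. These form a finite set on which $x>0$, so no accumulation point is an equilibrium.
\end{example}

\section{Conclusions and Future Research}
Strategy generation can guarantee more than the existence of good subsequences. With best responses alone, the accumulation points can be confined to one component of equilibria in every continuous game, which yields a limit in generic games. With one exploratory strategy per player and iteration, a limit exists in every H\"older game and, for suitable tolerances, throughout any bounded family of types. No oracle algorithm achieves this for an unbounded Borel family.

We have not bounded the distance from the $j$th output to the limit; the rate in Corollary~\ref{cor:holder} concerns instability only. Polynomial games are a natural class in which to look for such a bound. We have also not tested the algorithms numerically. A practical version would need a cheaper search, and it would be useful to know when complementary pivoting can replace the semialgebraic decomposition in two-player games.

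\end{document}
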